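\documentclass[final,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\adj}{\operatorname{adj}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\title{A 2-contraction criterion for convergence\\ of mean-field networks with additive noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise can make a large population of interacting agents oscillate. Global convergence results for such populations typically require a unique stationary law, a gradient structure, or monotonicity. We give a criterion that requires none of these. Consider identical agents coupled through the average of a finite-dimensional output, with bounded coupling derivatives. Suppose that the noiseless networks are 2-contracting uniformly in their size, in norms uniformly equivalent to the Euclidean norm. We prove that for every additive noise with continuous paths and stationary increments, every mean-square bounded solution of the mean-field (McKean--Vlasov) equation converges to a single stationary solution. If the output is bounded, the average output of a large finite network also spends most of its time near the stationary values. For scalar coupling of agents that contract in the Euclidean norm, the criterion raises the admissible loop gain from the classical value~$1$ to~$2$, which is optimal. For scalar coupling and contraction in an arbitrary metric, we show that a loop gain below~$\sqrt2$ forces convergence of every bounded trajectory whose output is Lipschitz in time. We apply the results to noisy FitzHugh--Nagumo neurons.
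\end{abstract}

\section{Introduction}

Populations of neurons, spins, cells or decision makers often have several stationary states. For an ordinary differential equation, convergence in this situation can be established using 2-contraction: if a time-invariant flow on a convex domain shrinks areas exponentially, then its bounded trajectories converge to equilibria~\cite{Smith,Muldowney,LiMuldowney,Wu}. Recent work has made this test practical for interconnected systems. Angeli et al.~\cite{Angeli} proved a small-gain theorem for 2-contraction. Ofir, Bullo and Margaliot~\cite{OBM} gave a test based on a $3\times3$ Metzler matrix. For diffusively coupled FitzHugh--Nagumo neurons, they obtained a condition in which the number of neurons does not appear.

What does such a size-independent certificate say about a very large network whose members are noisy? Additive noise does not change the Jacobian, so areas still shrink. However, it makes the system time-varying, and a time-varying 2-contracting system, such as the forced and damped Duffing oscillator, may be chaotic. As the number of agents tends to infinity, the law of a typical agent obeys a McKean--Vlasov equation~\cite{Sznitman}. This equation is infinite-dimensional, and it can behave very differently from the noiseless network. In particular, noise can create collective oscillations~\cite{Scheutzow}, and this occurs for FitzHugh--Nagumo neurons~\cite{LuconPoquet}.

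Known results on the long-time behaviour of McKean--Vlasov equations include:
(1)~global convergence to a unique stationary law, under dissipativity or weak interaction~\cite{Butkovsky,Wang,EGZ};
(2)~global convergence with several stationary laws, for gradient models~\cite{Tugaut,Bashiri};
(3)~order-theoretic results for cooperative models~\cite{Liu}; and
(4)~local stability of a given stationary law~\cite{Cormier,MonmarcheReygner}.
We are not aware of a general global criterion that allows several stationary laws and uses neither a free energy nor an order.

This paper provides one. We consider identical agents coupled through the average of a finite-dimensional output, with bounded coupling derivatives. First, we prove that if the noiseless networks are 2-contracting uniformly in their size (Definition~\ref{def:unif}), then every mean-square bounded solution of the mean-field equation converges to a single stationary solution (Theorem~\ref{thm:main}). The additive noise need only have continuous paths and stationary increments. It may be large, degenerate or non-Markovian. Second, for bounded outputs, we deduce that the average output of a large finite network is nearly stationary most of the time (Theorem~\ref{thm:finite}). Third, we derive two small-gain theorems for scalar coupling that hold beyond unit loop gain. The threshold is~$2$ for agents that contract in the Euclidean norm (Corollary~\ref{cor:two}). It is at least~$\sqrt2$ for contraction in any metric, such as total variation, along bounded trajectories whose output is Lipschitz in time (Corollary~\ref{cor:metric}).

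The proof eliminates the agents, leaving a deterministic equation with memory for the mean field. This equation inherits from the finite networks a bound on the signed areas enclosed by its outputs, and we show that this bound rules out recurrence. Several ingredients have antecedents. Bounding a line integral along a trajectory by a spanned area is the idea behind Bendixson's criterion. It is used in~\cite[Sec.~3.3]{Games} to prove convergence for area-contracting Lipschitz vector fields in~$\R^d$. Anikushin~\cite{Anikushin} proves a Bendixson criterion for attractors of semiflows on metric spaces from dimension bounds. The steady-state response of a contracting system goes back to Demidovich (see~\cite{Pavlov}), and a pathwise treatment of general additive noise is developed in~\cite{Coghi}. Our passage from a set of equilibria to a single one adapts the one-dimensional kernel argument of Hale and Raugel~\cite{HaleRaugel}.

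Throughout, $|\cdot|$ is the Euclidean norm. For a matrix, $\|\cdot\|$ is the induced norm, $\|\cdot\|_F$ is the Frobenius norm, and $\mu_2$ is the Euclidean matrix measure. Partial Jacobians are written $f_x,f_u,h_x$. The letter~$C$ denotes a finite constant that may change from line to line.

Section~\ref{sec:prelim} collects background and describes the model. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Section~\ref{sec:app} treats the neural population, and Section~\ref{sec:conc} lists some open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Compound matrices}
The 2-multiplicative compound~$A^{(2)}$ of a matrix~$A$ is the matrix of its $2\times2$ minors. For square~$A$, the 2-additive compound is $A^{[2]}:=\frac{d}{d\varepsilon}(I+\varepsilon A)^{(2)}|_{\varepsilon=0}$. We use the following facts~\cite{Muldowney,Wu}.
\begin{enumerate}
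\item $(AB)^{(2)}=A^{(2)}B^{(2)}$, and $|[a\;\,b]^{(2)}|$ is the area of the parallelogram spanned by the vectors~$a,b$.
\item $\mu_2(A^{[2]})$ is the sum of the two largest eigenvalues of $(A+A^T)/2$. Equivalently, it is the maximum of $\tr(\Pi A)$ over orthogonal projections~$\Pi$ of rank two.
\item Let $\Xi(t,s)$ be the transition matrix of a piecewise continuous~$J(t)$. If $\mu(J^{[2]}(t))\le-\eta$ for the matrix measure of some norm, then the corresponding induced norm of $\Xi^{(2)}(t,s)$ is at most $e^{-\eta(t-s)}$ for $t\ge s$.
\end{enumerate}

\subsection{Mean-field networks}
An agent has state $x\in\R^n$, input $u\in\R^m$, vector field $f(x,u)$ and output $h(x)\in\R^m$. We assume throughout that $f$ and $h$ are $C^1$ and that
\[
\ell_f:=\sup_{x,u}\|f_u(x,u)\|_F<\infty,\qquad \ell_h:=\sup_x\|h_x(x)\|_F<\infty .
\]
The Jacobian $f_x$ may be unbounded.

A \emph{noise} is an $\R^n$-valued process $W(t)$, $t\in\R$, with continuous paths and $W(0)=0$, such that $W(t+\cdot)-W(t)$ has the same law as~$W$ for every~$t$. Examples are Brownian motion with any covariance, fractional Brownian motion, and $W(t)=t\zeta$ for a random vector~$\zeta$. The last one models a random constant bias in each agent.

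The network of $N$ agents driven by independent copies $W^i$ of $W$ is
\begin{equation}\label{eq:net}
dx^i=f(x^i,u^N)\,dt+dW^i,\qquad u^N=\frac1N\sum_{j=1}^N h(x^j).
\end{equation}
Such equations are understood path by path, in integral form. The Jacobian of the drift in~\eqref{eq:net} is
\begin{equation}\label{eq:JN}
J_N=D+E,\qquad D:=\diag\big(f_x(x^i,u^N)\big)_{i=1}^N,\qquad E:=\frac1N\big[f_u(x^i,u^N)h_x(x^j)\big]_{i,j=1}^N .
\end{equation}
The mean-field equation is
\begin{equation}\label{eq:mv}
dX=f(X,u)\,dt+dW,\qquad u(t)=\E\,h(X(t)),\qquad t\ge0 .
\end{equation}
A solution is a process with continuous paths and locally bounded $\E|X(t)|^2$. It is \emph{bounded} if $\sup_t\E|X(t)|^2<\infty$, and \emph{stationary} if it is a stationary process. The mean field~$u$ of a stationary solution is constant. We denote the set of these constants by~$\cE$.

\subsection{Line integrals}\label{sec:line}
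We need two standard facts about Lipschitz functions~$p,q$. The first is Green's formula on a planar triangle~$\Delta$, namely $\oint_{\partial\Delta}p\,dq=\int_\Delta\det[\nabla p\;\,\nabla q]$. The second is that if $p_k\to p$ and $q_k\to q$ uniformly on a compact interval, with bounded Lipschitz constants, then $\int p_k\,dq_k\to\int p\,dq$. This follows by integrating $\int p\,d(q_k-q)$ by parts.

\section{Main results}\label{sec:main}

Our hypothesis involves only the noiseless networks.

\begin{Definition}\label{def:unif}
The networks are \emph{uniformly 2-contracting} if there are $K\ge1$ and $\eta>0$ with the following property. For each $N\ge2$ there is a norm $|\cdot|_{(N)}$ on $\R^{\binom{nN}{2}}$, with $|y|\le|y|_{(N)}\le K|y|$ for all~$y$, whose matrix measure satisfies
\[
\mu_{(N)}\big(J_N^{[2]}(x)\big)\le-\eta\quad\text{for all }x\in\R^{nN}.
\]
\end{Definition}

\begin{Theorem}\label{thm:main}
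Suppose that the networks are uniformly 2-contracting. Let $W$ be any noise, and let $X$ be a bounded solution of~\eqref{eq:mv}. Then there is a stationary solution~$X^*$, driven by the same noise, such that
\[
\lim_{t\to\infty}|X(t)-X^*(t)|=0
\]
almost surely and in mean square. In particular, $u(t)$ converges to a point of~$\cE$, and the law of $X(t)$ converges in the 2-Wasserstein distance.
\end{Theorem}

\begin{Remark}
The stationary solutions need not be unique or isolated. Definition~\ref{def:unif} allows the hierarchic norms of~\cite{OBM} with $p=2$, provided that the outer norm is fixed and the scaling matrices and their inverses are bounded independently of~$N$. The hypothesis does restrict the individual agent: by Lemma~\ref{lem:agent} below, the agent is contracting when its input is prescribed. The multistationarity covered by Theorem~\ref{thm:main} is therefore created by the feedback.
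\end{Remark}

A finite noisy network may keep switching between stationary states, so its output need not converge. The next result shows that all non-stationary behaviour occupies a vanishing fraction of time. Note that the limit in time is taken first.

\begin{Theorem}\label{thm:finite}
Suppose that the networks are uniformly 2-contracting, that $h$ is bounded, and that~\eqref{eq:mv} has a bounded solution. Then for any initial conditions in~\eqref{eq:net} and any window length $R>0$,
\[
\lim_{N\to\infty}\limsup_{T\to\infty}\frac1T\int_0^T\E\Big[\inf_{e\in\cE}\max_{s\in[t,t+R]}|u^N(s)-e|\Big]dt=0 .
\]
\end{Theorem}

\subsection{Small-gain theorem in the Euclidean norm}

\begin{Corollary}\label{cor:two}
Suppose that $\mu_2(f_x(x,u))\le-\alpha<0$ for all $x,u$, and that
\begin{equation}\label{eq:two}
\ell_f\ell_h/\alpha<2 .
\end{equation}
Then the networks are uniformly 2-contracting. Hence, for every noise, every bounded solution of~\eqref{eq:mv} converges to a stationary solution.
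\end{Corollary}
\begin{IEEEproof}
In~\eqref{eq:JN} we can write $E=PQ$ with $\|P\|_F\le\ell_f$ and $\|Q\|_F\le\ell_h$. Thus $\tr(\Pi E)\le\ell_f\ell_h$ for every orthogonal projection~$\Pi$, and so $\mu_2(J_N^{[2]})\le-2\alpha+\ell_f\ell_h<0$.
\end{IEEEproof}

For scalar coupling ($m=1$), the left-hand side of~\eqref{eq:two} is the usual loop gain. The classical contraction argument requires it to be below~$1$, and then the stationary law is unique. The constant~$2$ cannot be improved.

\begin{Example}\label{ex:two}
Let $W$ be a Brownian motion, $\omega>1$, $h(x)=x_1$, and
\[
f(x,u)=\begin{bmatrix}-1&\omega\\-\omega&-1\end{bmatrix}x+\begin{bmatrix}2\\0\end{bmatrix}u .
\]
The loop gain is~$2$. The mean $\E X$ obeys a linear system with eigenvalues $\pm i\sqrt{\omega^2-1}$, and $X-\E X$ is a stable Ornstein--Uhlenbeck process. Hence there are bounded solutions that do not converge.
\end{Example}

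\subsection{Small-gain theorem in an arbitrary metric}

For many Markov agents, contraction holds only for the laws, in total variation or in a Kantorovich distance~\cite{Butkovsky,EGZ}. There is then no Euclidean Jacobian to work with. For scalar coupling, our method still applies. The basic statement concerns a single real function.

\begin{Theorem}\label{thm:root}
Let $u:[0,\infty)\to\R$ be bounded and Lipschitz. Suppose that there are $M,\beta,\nu>0$ and $0\le\gamma<\sqrt2$ such that for all $t'\ge t\ge0$,
\begin{equation}\label{eq:root}
|u(t')-u(t)|\le Me^{-\beta t}+\gamma\Big(\int_0^t\nu e^{-\nu s}|u(t'-s)-u(t-s)|^2ds\Big)^{1/2}.
\end{equation}
Then $u(t)$ converges as $t\to\infty$. The statement is false for $\gamma=\sqrt2$.
\end{Theorem}

\begin{Corollary}\label{cor:metric}
Consider a time-invariant control system on a complete metric space $(\mathcal M,\varrho)$, with a scalar input and an $\ell_2$-Lipschitz output $g:\mathcal M\to\R$. Suppose that any two trajectories satisfy
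\begin{equation}\label{eq:iss}
\varrho(x(t),\tilde x(t))\le Ce^{-\nu t}\varrho(x(0),\tilde x(0))+\ell_1\int_0^te^{-\nu(t-s)}|u(s)-\tilde u(s)|\,ds ,
\end{equation}
where $\nu>0$ and $\ell_1\ell_2/\nu<\sqrt2$. Then every bounded trajectory of the closed loop $u=g(x)$ whose output is Lipschitz in time converges.
\end{Corollary}
\begin{IEEEproof}
Apply~\eqref{eq:iss} to the trajectory and its shift by $t'-t$. The Cauchy--Schwarz inequality gives~\eqref{eq:root} with $\gamma=\ell_1\ell_2/\nu$, so $u$ converges. The same instance of~\eqref{eq:iss} now shows that $\sup_{t'\ge t}\varrho(x(t),x(t'))\to0$.
\end{IEEEproof}

\begin{Example}
Let each agent move on a finite set according to an arbitrary fixed rate matrix~$Q$. In addition, at rate~$\nu$ its state is redrawn from a law~$p(u)$, where $u$ is the population mean of a function with values in $[-1,1]$. Suppose that $p$ is $\gamma$-Lipschitz in the $L_1$ norm. Then the law of the agent satisfies~\eqref{eq:iss} in the $L_1$ norm, with $\ell_1=\nu\gamma$ and $\ell_2=1$. It therefore converges whenever $\gamma<\sqrt2$, for every~$Q$ and any number of states. With states $\pm1$, $Q=0$, and $p(u)$ of mean $\tanh(\gamma u)$, this is the Curie--Weiss model, which is multistationary as soon as $\gamma>1$.
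\end{Example}

\section{Proof of main results}\label{sec:proof}

We first establish a Bendixson-type result for feedback equations with memory. We then show that the mean field of~\eqref{eq:mv} falls under this result, and finally that it has only one limit point.

\subsection{Feedback equations with memory}\label{sec:memory}

Fix $\nu>0$ and a closed convex set $U\subseteq\R^m$. Let $\cH$ be the Hilbert space of functions $\phi:(0,\infty)\to\R^m$ with norm
\[
\|\phi\|:=\Big(\int_0^\infty\nu e^{-\nu s}|\phi(s)|^2ds\Big)^{1/2}.
\]
Let $\cD_R$ consist of the $U$-valued elements of~$\cH$ that are bounded by~$R$, and let $\cD:=\bigcup_R\cD_R$. These sets are convex. The constant function with value~$e$ is denoted by~$\bar e$. The \emph{history} of a function~$y$ at time~$t$ is $y_t(s):=y(t-s)$. For $t\geq0$ it satisfies
\begin{equation}\label{eq:hist}
\|y_t\|^2=e^{-\nu t}\|y_0\|^2+\int_0^t\nu e^{-\nu(t-s)}|y(s)|^2ds .
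\end{equation}

Given a Lipschitz map $\Phi:\cD\to U$, consider
\begin{equation}\label{eq:mem}
u(t)=\Phi(u_t),\qquad t\ge0 .
\end{equation}
By~\eqref{eq:hist} and Picard iteration, each initial history $\phi\in\cD$ determines a unique solution~$u^\phi$, continuous on $[0,\infty)$. The maps $S_t\phi:=u^\phi_t$ form a semigroup on~$\cD$. By Gronwall's inequality, $S_t\phi$ and $u^\phi(t)$ are Lipschitz in~$\phi$, uniformly on bounded time intervals.

An \emph{approximate solution} is a bounded Lipschitz function $v:\R\to U$ such that $|v(t)-\Phi(v_t)|\le Ce^{-\beta t}$ for some $\beta>0$ and all $t\ge0$. For every $T>0$, Gronwall's inequality then gives a constant $C_T$ such that
\begin{equation}\label{eq:pseudo}
\|v_{t+T}-S_Tv_t\|\le C_Te^{-\beta t},\qquad t\ge0 .
\end{equation}

\begin{Definition}
Equation~\eqref{eq:mem} has \emph{area decay} if there are $C,\eta>0$ such that, for every triangle~$\Delta$ with vertices $\phi^0,\phi^1,\phi^2\in\cD$, all $t\ge0$ and all $s\in[0,1]$,
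\begin{equation}\label{eq:area}
\Big\|\oint_{\phi\in\partial\Delta}u^\phi(t+s)\,du^\phi(t)^T\Big\|\le Ce^{-\eta t}\|\phi^1-\phi^0\|\,\|\phi^2-\phi^0\| .
\end{equation}
\end{Definition}
In~\eqref{eq:area} the times are fixed, and the integral is taken along the boundary of~$\Delta$.

\begin{Proposition}\label{prop:bendixson}
Suppose that~\eqref{eq:mem} has area decay, and let $v$ be an approximate solution. Then $v(t+s)-v(t)\to0$ as $t\to\infty$, locally uniformly in~$s$. The limit points of $v(t)$ form a compact connected set~$\Lambda$, and $\Phi(\bar e)=e$ for every $e\in\Lambda$.
\end{Proposition}
\begin{IEEEproof}
Fix a $C^1$ function $\rho$ with compact support in $(0,1)$, and define bounded linear maps on~$\cH$ by
\[
q(\phi):=\int_0^1\rho(s)\phi(s)\,ds,\qquad p(\phi):=\int_0^1\dot\rho(s)\phi(s)\,ds .
\]
For a Lipschitz curve~$\Gamma$ in~$\cD$, let $\cI(\Gamma):=\int_\Gamma p^Tdq$. The curve $t\mapsto v_t$ is bounded and Lipschitz, and $\frac{d}{dt}q(v_t)=p(v_t)$. Hence the value of~$\cI$ on its restriction to $[0,T]$ is $\int_0^T|p(v_t)|^2dt$. We will bound this quantity independently of~$T$.

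For a closed curve~$\Gamma$, set
\[
[\Gamma]:=\sup_{t\ge0}e^{\eta t}|\cI(S_t\Gamma)| .
\]
We claim that
\begin{equation}\label{eq:semi}
[S_1\Gamma]\le e^{-\eta}[\Gamma],\qquad [\Gamma]\le C\len(\Gamma)^2 .
\end{equation}
The first inequality is immediate. For the second, divide a closed polygon with vertices $a^0,a^1,\dots$ into the triangles $(a^k,a^{k+1},a^0)$, and sum~\eqref{eq:area} over them. Passing to the limit along inscribed polygons shows that the integral in~\eqref{eq:area}, taken around~$\Gamma$, is at most $Ce^{-\eta t}\len(\Gamma)^2$ in norm. For $t\ge1$,
\[
\cI(S_t\Gamma)=\int_0^1\!\!\int_0^1\dot\rho(s)\rho(s')\oint_\Gamma u^\phi(t-s)^Tdu^\phi(t-s')\,ds\,ds' ,
\]
and interchanging the two times only changes the sign of the inner integral. This gives the required bound for $t\ge1$. For $t\le1$ it holds because $S_t$ is Lipschitz and $|\cI|\le C\len^2$ on closed curves. Thus~\eqref{eq:semi} holds. Note also that $[\,\cdot\,]$ is subadditive when a closed curve is cut into closed pieces, since each cut is traversed once in each direction.

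Fix an integer $T\ge1$. For $j=0,1$, let $\Gamma_j$ be the curve $t\mapsto v_t$, $t\in[j,T+j]$, closed by a straight segment. After the common arc is cancelled, $\Gamma_0-\Gamma_1$ is a closed curve whose length is bounded independently of~$T$. Hence $[\Gamma_0]\le[\Gamma_1]+C$.

Next compare $\Gamma_1$ with $S_1\Gamma_0$. For $k=0,\dots,T-1$ and $t\in[k,k+1]$, the Lipschitz curves $v_{t+1}$ and $S_1v_t$ are within $Ce^{-\beta k}$ of each other, by~\eqref{eq:pseudo}. Join them by straight segments at equally spaced times, so as to form $\lceil e^{\beta k}\rceil$ closed curves, each of length at most $Ce^{-\beta k}$. By~\eqref{eq:semi}, these contribute at most $Ce^{-\beta k}$ in total. What remains of $\Gamma_1-S_1\Gamma_0$ is one closed curve of bounded length, which contains the two closing arcs. Summing over~$k$ gives
\[
[\Gamma_0]\le[S_1\Gamma_0]+C\le e^{-\eta}[\Gamma_0]+C ,
\]
with $C$ independent of~$T$. Since $[\Gamma_0]$ is finite, it is at most $C/(1-e^{-\eta})$. The closing segment contributes a bounded amount to $\cI(\Gamma_0)$, so $\int_0^\infty|p(v_t)|^2dt<\infty$.

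Since $p(v_t)$ is Lipschitz in~$t$, it tends to zero. This holds for every~$\rho$. Therefore every locally uniform limit of translates $v(t_k+\cdot)$, $t_k\to\infty$, has zero distributional derivative, and is constant. The first assertion now follows from the Arzel\`a--Ascoli theorem. It implies $\|v_t-\overline{v(t)}\|\to0$, and so $\Phi(\bar e)=e$ on~$\Lambda$. Finally, $\Lambda$ is compact and connected because $v$ is bounded and continuous.
\end{IEEEproof}

\subsection{The response of a single agent}

In Sections~IV-B to~IV-F we assume the hypotheses of Theorem~\ref{thm:main}. We take $\nu:=\eta/2$, and let $U$ be the closed convex hull of $h(\R^n)$. All mean fields take values in~$U$. By Definition~\ref{def:unif}, the transition matrix of $J_N(x(t))$ along \emph{any} piecewise continuous path $x(t)\in\R^{nN}$ satisfies
\begin{equation}\label{eq:comp}
\|\Xi^{(2)}(t,0)\|\le Ke^{-\eta t}.
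\end{equation}

\begin{Lemma}\label{lem:agent}
There is a norm $|\cdot|_*$ on~$\R^n$, with $|w|\le|w|_*\le\sqrt K|w|$, whose matrix measure satisfies $\mu_*(f_x(x,u))\le-\nu$ for all $x\in\R^n$ and $u\in U$.
\end{Lemma}
\begin{IEEEproof}
Let $(x(s),u(s))$, $s\in[0,t]$, be a step function with values in $\R^n\times U$, and let $P$ be the transition matrix of $f_x(x(s),u(s))$ from~$0$ to~$t$. We show that $\|P\|^2\le Ke^{-\eta t}$. By continuity, we may assume that for some integer~$k$, each value of~$u$ is the average of~$h$ over $k$ points.

Take $N=2+rk$. Place agents $1$ and $2$ at~$x(s)$, and place $r$ agents at each of the $k$ points corresponding to~$u(s)$. As $r\to\infty$, we have $u^N\to u$ uniformly, and $\|J_N\|$ remains bounded. If $\xi$ is supported on one agent, then $|E\xi|\le\ell_f\ell_hN^{-1/2}|\xi|$. Fix $w\in\R^n$, and let $\xi^i(w)$ be the vector equal to~$w$ at agent~$i$ and zero elsewhere. Variation of constants gives
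\[
|\Xi(t,0)\xi^i(w)-\xi^i(Pw)|\to0,\qquad i=1,2 .
\]
The vectors $\xi^1(Pw)$ and $\xi^2(Pw)$ are orthogonal, so~\eqref{eq:comp} yields $|Pw|^2\le Ke^{-\eta t}|w|^2$.

Now define $|w|_*:=\sup e^{\nu t}|Pw|$, where the supremum is over all $t\ge0$ and all such step functions. This norm has the stated bounds, and $|e^{tf_x(x,u)}w|_*\le e^{-\nu t}|w|_*$.
\end{IEEEproof}

Consider one agent with a prescribed, locally bounded, measurable, $U$-valued input:
\begin{equation}\label{eq:agent}
dx=f(x,u)\,dt+dW .
\end{equation}
The function $x-W$ solves an ordinary differential equation, and Lemma~\ref{lem:agent} prevents it from blowing up. The noise cancels in the difference of two solutions, so the standard input-to-state estimate for contracting systems~\cite{Bullo} gives, path by path,
\begin{equation}\label{eq:est}
|x(t)-\tilde x(t)|\le\sqrt K\Big(e^{-\nu(t-t_0)}|x(t_0)-\tilde x(t_0)|+\ell_f\int_{t_0}^te^{-\nu(t-s)}|u(s)-\tilde u(s)|\,ds\Big).
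\end{equation}
Together with Gronwall's inequality, this also shows that solutions of~\eqref{eq:net} exist for all $t\ge0$.

\begin{Lemma}\label{lem:response}
To every measurable $u:\R\to U$ that is bounded on each half-line $(-\infty,T]$, one can associate a solution $Z^u$ of~\eqref{eq:agent} on~$\R$, with the following properties.
\begin{enumerate}
\item[(a)] $\E|Z^u(t)|^2$ is bounded in terms of $\sup_{s\le t}|u(s)|$. Outside a null set that does not depend on the inputs,
\begin{equation}\label{eq:Zlip}
|Z^u(t)-Z^{\tilde u}(t)|\le C\|u_t-\tilde u_t\| .
\end{equation}
For a constant input~$e$, the process $Z^e$ is stationary.
\item[(b)] There is a Lipschitz map $\Phi:\cD\to U$ such that $\E\,h(Z^u(t))=\Phi(u_t)$ for all $u$ and~$t$.
\item[(c)] There are bounded linear maps $\Phi'(\phi):\cH\to\R^m$, norm-continuous in~$\phi$ on each~$\cD_R$, such that
\[
\Phi(\psi)-\Phi(\phi)=\int_0^1\Phi'\big(\phi+\lambda(\psi-\phi)\big)(\psi-\phi)\,d\lambda,\qquad\phi,\psi\in\cD .
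\]
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
Let $x^{k,u}$ be the solution of~\eqref{eq:agent} with $x(-k)=0$, and fix a constant input $e_0\in U$. Comparing with the bounded solution~$X$ through~\eqref{eq:est} shows that $x^{0,e_0}$ is bounded in mean square. The increments of~$W$ are stationary, so the same bound holds for every $x^{k,e_0}$. By~\eqref{eq:est}, $|x^{k,u}(t)-x^{k,e_0}(t)|$ is bounded by a deterministic constant that depends only on $\sup_{s\le t}|u(s)|$, and
\[
|x^{k+1,u}(t)-x^{k,u}(t)|\le\sqrt Ke^{-\nu(t+k)}|x^{k+1,u}(-k)| .
\]
The series $\sum_ke^{-\nu k}|x^{k+1,e_0}(-k)|$ converges in mean square and almost surely. Where it converges, $x^{k,u}$ converges locally uniformly for every~$u$. Call the limit~$Z^u$. By the same estimate, any starting times that tend to $-\infty$ give the same mean-square limit. The construction therefore commutes with shifting both the input and the noise. Now (a) and (b) follow from~\eqref{eq:est} and the Cauchy--Schwarz inequality.

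For (c), take $u$ with $u_0=\phi$. Let $P(t,s)$ be the transition matrix of $f_x(Z^u,u)$, and define
\[
k_\phi(s):=\E\big[h_x(Z^u(0))\,P(0,-s)\,f_u(Z^u(-s),\phi(s))\big],\qquad\Phi'(\phi)a:=\int_0^\infty k_\phi(s)a(s)\,ds .
\]
By Lemma~\ref{lem:agent}, the matrix inside the expectation has norm at most $Ce^{-\nu s}$. To obtain the formula in~(c), differentiate $h(x^{k,u}(0))$ along the segment of inputs, integrate over~$\lambda$, take expectations, and let $k\to\infty$ by dominated convergence.

Suppose that $\phi^j\to\phi$ in~$\cD_R$. By~\eqref{eq:Zlip}, the responses converge locally uniformly on $(-\infty,0]$. Along any subsequence on which $\phi^j\to\phi$ almost everywhere, the transition matrices converge too, and so $k_{\phi^j}\to k_\phi$ almost everywhere. Dominated convergence gives $\int_0^\infty e^{\nu s}\|k_{\phi^j}-k_\phi\|^2ds\to0$, which implies $\Phi'(\phi^j)\to\Phi'(\phi)$ in norm.
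\end{IEEEproof}

Let $u$ be the mean field of a bounded solution~$X$, extended by $u(0)$ to negative times. Applying~\eqref{eq:est} to $X$ and~$Z^u$ gives
\begin{equation}\label{eq:defect}
|u(t)-\Phi(u_t)|\le Ce^{-\nu t},\qquad t\ge0 .
\end{equation}
Conversely, if $u$ solves~\eqref{eq:mem}, then $Z^u$ solves~\eqref{eq:mv}. In particular, $\cE=\{e\in U:\Phi(\bar e)=e\}$.

\subsection{From the finite networks to area decay}

\begin{Lemma}\label{lem:area}
With $\Phi$ as in Lemma~\ref{lem:response}, equation~\eqref{eq:mem} has area decay.
\end{Lemma}
\begin{IEEEproof}
Put $a:=\phi^1-\phi^0$ and $b:=\phi^2-\phi^0$. For $\theta$ in the unit triangle, let $u(t,\theta)$ be the solution of~\eqref{eq:mem} with initial history $\phi^0+\theta_1a+\theta_2b$. Let $Z^i(t,\theta)$ be the response to this input under the noise~$W^i$. Start the network~\eqref{eq:net} at $x^i(0)=Z^i(0,\theta)$, and denote its mean field by $u^N(t,\theta)$. The constants below do not depend on~$N$ or on the noise paths.

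Fix the noise paths. By~\eqref{eq:Zlip}, the initial state $x(0)\in\R^{nN}$ is Lipschitz in~$\theta$, with
\begin{equation}\label{eq:cols}
|\partial_{\theta_1}x(0)|\le C\sqrt N\|a\|,\qquad|\partial_{\theta_2}x(0)|\le C\sqrt N\|b\| .
\end{equation}
For two solutions of~\eqref{eq:net}, averaging~\eqref{eq:est} over the agents and applying Gronwall's inequality gives
\begin{equation}\label{eq:rows}
|u^N(t+s)-\tilde u^N(t+s)|\le Ce^{Cs}N^{-1/2}|x(t)-\tilde x(t)| .
\end{equation}
The noise is additive, so $x(t)$ is a $C^1$ function of~$x(0)$. Its derivative is the transition matrix $\Xi(t,0)$ of~$J_N$ along the noisy path.

Now fix $s\in[0,1]$, one component of $u^N(t+s,\theta)$, and one component of $u^N(t,\theta)$. For almost every~$\theta$, the $2\times2$ Jacobian of this pair equals $G\,\Xi(t,0)\,\partial_\theta x(0)$. Here the two rows of~$G$ are gradients with respect to~$x(t)$, and by~\eqref{eq:rows} they have norm at most $CN^{-1/2}$. Taking 2-multiplicative compounds and using~\eqref{eq:comp} and~\eqref{eq:cols}, we find that the determinant is at most $Ce^{-\eta t}\|a\|\|b\|$ in absolute value. The powers of~$N$ have cancelled. By Green's formula, \eqref{eq:area} holds with $u^N$ in place of~$u$.

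It remains to let $N\to\infty$, for which we use the coupling of~\cite{Sznitman}. For fixed~$\theta$, estimate~\eqref{eq:est} gives
\[
|u^N(t)-u(t)|\le\Big|\frac1N\sum_{i=1}^Nh(Z^i(t))-u(t)\Big|+C\int_0^t|u^N(s)-u(s)|\,ds .
\]
The variables $h(Z^i(t))$ are independent, with mean $u(t)$ and locally bounded variance. By Gronwall's inequality, $\E|u^N(t,\theta)-u(t,\theta)|\to0$ for each $t$ and~$\theta$. By~\eqref{eq:cols} and~\eqref{eq:rows}, the functions $u^N(t,\cdot)$ have a common deterministic Lipschitz constant. Hence, along a subsequence, the convergence at times $t$ and $t+s$ is almost surely uniform in~$\theta$. The line integrals then converge, by Section~\ref{sec:line}.
\end{IEEEproof}

\subsection{Regularity of the mean field}

Proposition~\ref{prop:bendixson} requires a Lipschitz function of time, whereas the noise may be arbitrarily rough. The next result shows that the mean field is Lipschitz up to an exponentially small error.

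We first record a weaker property. If $x$ solves~\eqref{eq:agent} on $[0,\infty)$ with a bounded input, then
\begin{equation}\label{eq:mod}
\begin{aligned}
|x(t)-Z^{e_0}(t)|&\le\sqrt Ke^{-\nu t}|x(0)-Z^{e_0}(0)|+C,\\
|x(t')-x(t)|&\le(t'-t)\sup_{[t,t']}|f(x,u)|+|W(t')-W(t)|
\end{aligned}
\end{equation}
for $t'\ge t\ge0$. The process $Z^{e_0}$ is stationary, $W$ has stationary increments, and both have continuous paths. Hence, on a time window of fixed length, the modulus of continuity of~$x$ at scale~$\delta$ tends to zero in probability as $\delta\to0$. The convergence is uniform in the position of the window and over inputs with a common bound.

\begin{Lemma}\label{lem:reg}
Let $u$ be the mean field of a bounded solution of~\eqref{eq:mv}. There is an approximate solution~$v$ of~\eqref{eq:mem} such that $u(t)-v(t)\to0$.
\end{Lemma}
\begin{IEEEproof}
By~\eqref{eq:mod} and the mean-square bound on~$X$, we have $\sup_t\E|X(t+\delta)-X(t)|\to0$ as $\delta\to0$. Thus $u$ is uniformly continuous. The $U$-valued functions with the same bound and the same modulus of continuity as~$u$ form a compact convex set $\mathcal K\subset\cD_R$, for some~$R$. This set contains all the histories~$u_t$.

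Fix $\delta\in(0,1]$, and let $y(t):=u(t+\delta)-u(t)$. By~\eqref{eq:defect} and Lemma~\ref{lem:response}(c), for $t\ge0$,
\[
|y(t)-L_ty_t|\le Ce^{-\nu t},
\]
where $L_t$ belongs to the closed convex hull of $\Phi'(\mathcal K)$. This hull is compact. So each of its elements is within $1/2$, in operator norm, of one of finitely many maps $a\mapsto\int_0^\infty k(s)a(s)\,ds$, where $k$ is $C^1$ with compact support in $(0,\infty)$. For such a kernel, extended by zero to~$\R$,
\[
\Big|\int_0^\infty k(s)y(t-s)\,ds\Big|=\Big|\int_\R\big(k(s+\delta)-k(s)\big)u(t-s)\,ds\Big|\le C\delta .
\]
Therefore, with $C$ independent of $\delta$ and~$t$,
\begin{equation}\label{eq:boot}
|y(t)|\le C(\delta+e^{-\nu t})+\tfrac12\|y_t\|,\qquad t\ge0 .
\end{equation}

Let $\beta:=\nu/4$ and $Y:=\sup_{t\in\R}|y(t)|/(\delta+e^{-\beta t})$, which is finite. The definition of the norm gives $\|y_t\|\le\sqrt2\,Y(\delta+e^{-\beta t})$. For $t<0$, the ratio that defines~$Y$ is at most $2\sup|u|$. Hence~\eqref{eq:boot} yields $Y\le C+Y/\sqrt2$, and so
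\[
|u(t+\delta)-u(t)|\le C(\delta+e^{-\beta t})\qquad\text{for all }t\ge0,\ \delta\in(0,1].
\]
Let $v=u$ on $(-\infty,0]$. On $[j,j+1]$, $j=0,1,\dots$, let $v$ interpolate~$u$ linearly on $\lceil e^{\beta j}\rceil$ equal subintervals. Then $v$ is $U$-valued, bounded and Lipschitz, and $|v(t)-u(t)|\le Ce^{-\beta t}$. It follows that $\|v_t-u_t\|\le Ce^{-\beta t}$, and~\eqref{eq:defect} shows that $v$ is an approximate solution.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemmas~\ref{lem:area} and~\ref{lem:reg}, Proposition~\ref{prop:bendixson} applies to~$v$. Its limit set~$\Lambda$ is a compact connected subset of~$\cE$. If $\Lambda=\{e\}$, then $u(t)\to e$, and~\eqref{eq:est} proves the theorem with $X^*=Z^e$. Suppose, for a contradiction, that $\Lambda$ contains more than one point.

\emph{Step 1: linearization.}
Fix $e\in\Lambda$ and let $L:=\Phi'(\bar e)$. For $a\in\cH$, let $y^a$ solve $y(t)=Ly_t$ with initial history~$a$. Fix $R\ge|e|$ and $T>0$, and let $\phi,\psi\in\cD_R$ lie within distance~$r$ of~$\bar e$. On $[0,T]$, the solutions $u^\phi$ and $u^\psi$ stay within $Cr$ of~$e$. By Lemma~\ref{lem:response}(c) and Gronwall's inequality,
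\begin{equation}\label{eq:lin}
\sup_{t\in[0,T]}|u^\psi(t)-u^\phi(t)-y^{\psi-\phi}(t)|\le o(1)\|\psi-\phi\|\qquad\text{as }r\to0 .
\end{equation}
The point $e$ is not isolated in~$\Lambda$. Choose $e^j\to e$ in $\Lambda\setminus\{e\}$ such that $(e^j-e)/|e^j-e|$ converges to a unit vector~$w$. Since $\Phi(\bar e^j)=e^j$, Lemma~\ref{lem:response}(c) gives $L\bar w=w$. Thus $y^{\bar w}\equiv w$.

\emph{Step 2: the linearized flow is asymptotically of rank one.}
Apply~\eqref{eq:area} to the triangle with vertices $\bar e+\lambda(\phi^k-\bar e)$, $k=0,1,2$. Subtracting~$e$ from the solutions does not change the integral. Divide by~$\lambda^2$ and let $\lambda\to0$. By~\eqref{eq:lin}, Section~\ref{sec:line} and the linearity of $a\mapsto y^a$,
\begin{equation}\label{eq:bil}
\|y^a(t+s)y^b(t)^T-y^b(t+s)y^a(t)^T\|\le Ce^{-\eta t}\|a\|\|b\|,\qquad t\ge0,\ s\in[0,1],
\end{equation}
where $a=\phi^1-\phi^0$ and $b=\phi^2-\phi^0$. Given $\phi,\tilde\phi,\psi,\tilde\psi\in\cD$, the vertices $(\tilde\phi+\tilde\psi)/2$, $(\phi+\tilde\psi)/2$ and $(\tilde\phi+\psi)/2$ give $a=(\phi-\tilde\phi)/2$ and $b=(\psi-\tilde\psi)/2$. So~\eqref{eq:bil} holds for all $a,b$ in the linear space $\cH_0$ of multiples of differences of elements of~$\cD$. The constant functions in~$\cH_0$ form a finite-dimensional subspace, so $\bar w\in\cH_0$.

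Take $b=\bar w$ in~\eqref{eq:bil}, and multiply on the right by~$w$. This gives
\[
|y^a(t+s)-w\,w^Ty^a(t)|\le Ce^{-\eta t}\|a\| .
\]
Hence $w^Ty^a(t)$ has a limit~$\pi(a)$, and $|y^a(t)-\pi(a)w|\le Ce^{-\eta t}\|a\|$. The functional~$\pi$ is linear and bounded on~$\cH_0$, and we extend it to a bounded functional on~$\cH$. By~\eqref{eq:hist}, $\|y^a_T-\pi(a)\bar w\|\le o(1)\|a\|$ as $T\to\infty$, for $a\in\cH_0$.

Put $\varepsilon:=1/(2+4\|\pi\|)$ and $R:=\sup|v|$. Choose first $T$ large, and then $r$ small in~\eqref{eq:lin}. We obtain
\begin{equation}\label{eq:rankone}
\|S_T\psi-S_T\phi-\pi(\psi-\phi)\bar w\|\le\varepsilon\|\psi-\phi\|
\end{equation}
for all $\phi,\psi$ in $\mathcal N:=\{\phi\in\cD_R:\|\phi-\bar e\|\le r\}$.

\emph{Step 3: the solution cannot drift along~$\Lambda$.}
Identify points of~$\Lambda$ with constant histories. They are fixed by~$S_T$, so~\eqref{eq:rankone} gives
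\begin{equation}\label{eq:graph}
\|z-\tilde z\|\le2|\pi(z-\tilde z)|,\qquad z,\tilde z\in\Lambda\cap\mathcal N .
\end{equation}
Let $\Lambda'$ be the connected component of~$\bar e$ in $\{z\in\Lambda:\|z-\bar e\|\le r/2\}$. Since $\Lambda$ is compact, connected and not a singleton, $\Lambda'$ is not a singleton either (the boundary bumping theorem). By~\eqref{eq:graph}, $\pi$ maps $\Lambda'$ bijectively onto an interval $[\pi_-,\pi_+]$ with $\pi_-<\pi_+$. Let $z^*\in\Lambda'$ correspond to its midpoint.

Let $\psi^k:=v_{kT}$. By~\eqref{eq:pseudo}, the numbers $\delta_k:=\|\psi^{k+1}-S_T\psi^k\|$ are summable. Whenever $\pi(\psi^k)\in[\pi_-,\pi_+]$, let $z^k\in\Lambda'$ satisfy $\pi(z^k)=\pi(\psi^k)$, and put $d_k:=\|\psi^k-z^k\|$. If also $d_k\le r/2$, then $\psi^k\in\mathcal N$, and~\eqref{eq:rankone} gives $\|\psi^{k+1}-z^k\|\le\varepsilon d_k+\delta_k$. Consequently,
\[
|\pi(\psi^{k+1})-\pi(\psi^k)|\le\|\pi\|(\varepsilon d_k+\delta_k).
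\]
If $\pi(\psi^{k+1})$ is again in the interval, then~\eqref{eq:graph} gives
\[
d_{k+1}\le(1+2\|\pi\|)(\varepsilon d_k+\delta_k)=\tfrac12d_k+(1+2\|\pi\|)\delta_k .
\]
As long as these two inequalities apply from an index~$k_0$ onwards, both $\sum d_k$ and the total variation of $\pi(\psi^k)$ are at most $C(d_{k_0}+\sum_{k\ge k_0}\delta_k)$.

By Proposition~\ref{prop:bendixson}, $z^*$ is a limit point of~$(\psi^k)$. We can thus choose $k_0$ so that this bound and $\|\psi^{k_0}-z^*\|$ are as small as we please. By induction, the two inequalities then apply for all $k\ge k_0$. Hence $d_k\to0$ and $\pi(\psi^k)$ converges. By~\eqref{eq:graph}, $\psi^k$ converges, and by Proposition~\ref{prop:bendixson} so does~$v(t)$. This contradiction proves Theorem~\ref{thm:main}.\hfill\qed

\subsection{Proof of Theorem~\ref{thm:finite}}

Here $U$ is compact. Suppose that the conclusion fails. Then there are $N_j\to\infty$ and $T_j\to\infty$ along which the time average in the theorem stays above a positive constant. Let $\tau_j$ be uniform on $[0,T_j]$ and independent of the network. For each~$j$ we may take $T_j$ as large as we wish, so we may assume that
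\begin{equation}\label{eq:forget}
e^{-\nu\tau_j}\max_{i\le N_j}|x^i(0)-Z^{e_0,i}(0)|\to0\quad\text{in probability}.
\end{equation}
The superscript~$i$ indicates the noise~$W^i$. Extend $u^{N_j}$ to negative times by its initial value, and put $y^j(t):=u^{N_j}(\tau_j+t)$.

On any fixed window, the expected modulus of continuity of~$y^j$ is at most the average of the expected moduli of the functions $h(x^i(\tau_j+\cdot))$. By~\eqref{eq:mod}, \eqref{eq:forget} and the boundedness of~$h$, the sequence $(y^j)$ is therefore tight in $C(\R,U)$. Pass to a subsequence that converges in law to a process~$y$. A fixed time shift changes the law of~$\tau_j$ by $o(1)$ in total variation, so $y$ is stationary.

For $\phi\in\cD$, define
\[
\Phi_j(\phi):=\frac1{N_j}\sum_{i=1}^{N_j}h\big(Z^{u,i}(\tau_j)\big),\qquad\text{where }u_{\tau_j}=\phi .
\]
By~\eqref{eq:est}, \eqref{eq:Zlip} and~\eqref{eq:forget}, $y^j(0)-\Phi_j(y^j_0)\to0$ in probability. For deterministic~$\phi$, conditionally on~$\tau_j$, the summands are independent and bounded, with mean~$\Phi(\phi)$. Hence $\Phi_j(\phi)\to\Phi(\phi)$ in probability. By~\eqref{eq:Zlip}, the maps $\Phi_j$ have a common Lipschitz constant, so this convergence is uniform on compact subsets of~$\cD$. The histories $y^j_0$ are tight in~$\cH$, and we conclude that $y(0)=\Phi(y_0)$ almost surely.

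By stationarity and continuity, almost every path of~$y$ solves~\eqref{eq:mem}. Such a path is the mean field of a bounded solution of~\eqref{eq:mv}, so by Theorem~\ref{thm:main} it converges to a point of~$\cE$. Since $y(s)-y(0)$ has the same law as $y(t+s)-y(t)$ for every~$t$, the process $y$ is almost surely a constant in~$\cE$. The functional $\inf_{e\in\cE}\max_{[0,R]}|y-e|$ is bounded and continuous. Its expectation at~$y^j$ therefore tends to zero, which contradicts the choice of $N_j$ and~$T_j$.\hfill\qed

\subsection{Proof of Theorem~\ref{thm:root}}

We may assume that $\gamma>1$. We use the setting of Section~\ref{sec:memory} with $U=\R$, and extend $u$ by $u(0)$ to negative times. In the spirit of McShane's extension formula~\cite{McShane}, define
\[
\Phi(\phi):=\inf_{t\ge0}\big\{u(t)+Me^{-\beta t}+\gamma\|\phi-u_t\|\big\}.
\]
This map is $\gamma$-Lipschitz, and~\eqref{eq:root} gives $|\Phi(u_t)-u(t)|\le Me^{-\beta t}$. Thus $u$ is an approximate solution of~\eqref{eq:mem}.

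\emph{Step 1: area decay.}
Let $u(t,\theta)$ be the solution with initial history $\phi^\theta:=\phi^0+\theta_1a+\theta_2b$, where $a=\phi^1-\phi^0$ and $b=\phi^2-\phi^0$. By the theorems of Rademacher and Fubini, for almost every~$\theta$ the gradient $g(t):=\nabla_\theta u(t,\theta)$ exists for almost every~$t$. Fix such a~$\theta$. By~\eqref{eq:hist} and dominated convergence, for all $t\geq 0$ and $w\in\R^2$,
\[
\lim_{\lambda\to0}\lambda^{-2}\|S_t\phi^{\theta+\lambda w}-S_t\phi^\theta\|^2=w^TG(t)w ,
\]
where $\dot G=\nu(gg^T-G)$ and $G(0)$ is the Gram matrix of $a$ and~$b$.

Since $\Phi$ is $\gamma$-Lipschitz, the matrix $\gamma^2G-gg^T$ is positive semidefinite. Its determinant is $\gamma^4\det G-\gamma^2g^T\adj(G)g$. Hence
\[
\frac{d}{dt}\det G=\nu\big(g^T\adj(G)g-2\det G\big)\le-\nu(2-\gamma^2)\det G .
\]
Now fix $t\ge0$ and $s\in[0,1]$. For almost every~$\theta$ the gradient also exists at times $t$ and $t+s$. Both $u(t,\theta)$ and $u(t+s,\theta)$ are Lipschitz functions of $S_t\phi^\theta$. It follows that $g(t)g(t)^T+g(t+s)g(t+s)^T\le CG(t)$, and therefore
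\[
|\det[g(t+s)\;\,g(t)]|\le C\sqrt{\det G(t)}\le Ce^{-\nu(1-\gamma^2/2)t}\|a\|\|b\| .
\]
Green's formula now gives~\eqref{eq:area}.

\emph{Step 2: a single limit.}
By Proposition~\ref{prop:bendixson}, the limit set of~$u$ is an interval~$\Lambda$ on which $\Phi(\bar e)=e$. Suppose that it has positive length. Define the running mean and variance
\[
z(t):=\int_0^\infty\nu e^{-\nu s}u(t-s)\,ds,\qquad V(t):=\|u_t-\overline{z(t)}\|^2 .
\]
They satisfy $\dot z=\nu(u-z)$ and $\dot V=\nu((u-z)^2-V)$. Put $\zeta(t):=\Phi(u_t)-z(t)$. By Proposition~\ref{prop:bendixson}, the functions $V$, $u-z$ and $\zeta$ all tend to zero. For every $e\in\Lambda$,
\[
(\Phi(u_t)-e)^2\le\gamma^2\|u_t-\bar e\|^2=\gamma^2\big((z-e)^2+V\big).
\]
If $t$ is large and $z(t)$ lies in the middle third of~$\Lambda$, we may take $e=z-\zeta/(\gamma^2-1)$. This gives $\zeta^2\le(\gamma^2-1)V$. Since $\gamma^2-1<1$, there is $\chi<1$ such that, at these times,
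\[
(u-z)^2\le\chi V+Ce^{-2\beta t},\qquad\dot V\le-\nu(1-\chi)V+Ce^{-2\beta t}.
\]
Hence, on any late interval $[t_0,t_1]$ during which $z$ stays in the middle third,
\[
\int_{t_0}^{t_1}|\dot z|\,dt\le C\big(\sqrt{V(t_0)}+e^{-\beta t_0}\big).
\]
The right-hand side tends to zero as $t_0\to\infty$. But $z$ has limit set~$\Lambda$, so it crosses the middle third at arbitrarily late times. This is a contradiction, so $u$ converges.

\emph{Step 3: sharpness.}
Let $u(t)=\cos(\nu t/2)$. As a function of~$s$, any difference $u(t'-s)-u(t-s)$ is a multiple of $\cos(\vartheta-\nu s/2)$ for some~$\vartheta$, and
\[
2\int_0^\infty\nu e^{-\nu s}\cos^2(\vartheta-\nu s/2)\,ds-\cos^2\vartheta=\frac{1+\sin2\vartheta}{2}\ge0 .
\]
Truncating the integral at~$t$ changes its square root by at most $e^{-\nu t/2}$. So~\eqref{eq:root} holds with $\gamma=\sqrt2$ and $\beta=\nu/2$, although $u$ does not converge.\hfill\qed

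\section{An application: a noisy population of FitzHugh--Nagumo neurons}\label{sec:app}

The mean-field FitzHugh--Nagumo equation has been analyzed for weak coupling in~\cite{MQT}, and in a slow-fast regime where noise induces oscillations in~\cite{LuconPoquet}. With the parametrization of~\cite{OBM}, consider
\begin{equation}\label{eq:fhn}
d\begin{bmatrix}v\\ \omega\end{bmatrix}
=\begin{bmatrix}c\big(\omega+v-v^3/3+\kappa(\E v-v)+\E\,\sigma(v)\big)\\ -(v-a+b\omega)/c\end{bmatrix}dt+\Sigma\,dB .
\end{equation}
Here $v$ is the voltage, $\omega$ is the recovery variable, $a\in\R$, and $b,c>0$. The constant~$\kappa$ is the strength of the electrical coupling. The function $\sigma$ is a $C^1$ synaptic nonlinearity of either sign, with $|\sigma'|\le g$. Finally, $B$ is a planar Brownian motion and $\Sigma$ is any constant $2\times2$ matrix.

\begin{Corollary}\label{cor:fhn}
Suppose that
\begin{equation}\label{eq:fhncond}
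\kappa>2+g,\qquad b>c^2(1+g).
\end{equation}
Then for every~$\Sigma$, and every square-integrable initial state independent of~$B$, the solution of~\eqref{eq:fhn} converges to a stationary solution. If in addition $a=0$, $\sigma=0$, $b>1$ and $\|\Sigma\|$ is sufficiently small, then there are at least three stationary laws.
\end{Corollary}
\begin{IEEEproof}
In the coordinates $x=(v,z)$, where $z=c\omega$, the model has the form~\eqref{eq:mv} with
\[
f(x,u)=\begin{bmatrix}z+c(v-v^3/3-\kappa v+u)\\ a-v-bz/c\end{bmatrix},\qquad h(x)=\kappa v+\sigma(v).
\]
Let $\mathbf 1$ be the vector of $N$ ones and $L:=I-\frac1N\mathbf 1\mathbf 1^T$. Listing the voltages first gives
\[
J_N=\begin{bmatrix}c\big(I-\diag((v^i)^2)-\kappa L+F\big)&I\\-I&-(b/c)I\end{bmatrix},\qquad F:=\frac1N\mathbf 1\,[\sigma'(v^1)\ \cdots\ \sigma'(v^N)] .
\]
The matrix $F$ has rank at most one and norm at most~$g$, so it adds at most $cg$ to $\mu_2(J_N^{[2]})$. Without it, the symmetric part of~$J_N$ is bounded above by $\diag(c(I-\kappa L),-(b/c)I)$. The eigenvalues of this matrix are $c$, which is simple, $c(1-\kappa)$ and $-b/c$. Therefore
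\[
\mu_2(J_N^{[2]})\le c(1+g)+\max\{c(1-\kappa),-b/c\}<0 ,
\]
and the networks are uniformly 2-contracting.

By Young's inequality, $x^Tf(x,u)\le-\varepsilon|x|^2+C(1+|u|^{4/3})$ for some $\varepsilon>0$. For a prescribed input, It\^o's formula thus gives
\[
\E|X(t)|^2\le\E|X(0)|^2+C\big(1+\sup_{s\le t}|u(s)|^{4/3}\big).
\]
Picard iteration based on~\eqref{eq:est} now yields a unique solution of~\eqref{eq:fhn}. For this solution $|u|^{4/3}\le C(1+(\E|X|^2)^{2/3})$, so it is bounded. Theorem~\ref{thm:main} proves the first assertion.

Now let $a=0$, $\sigma=0$ and $b>1$. Without noise, the agent with constant input~$e$ has an equilibrium $x(e)$ whose voltage solves $(\kappa-1+1/b)v+v^3/3=e$. The function
\[
h(x(e))-e=(1-1/b)v-v^3/3
\]
changes sign three times as $e$ increases. Since $\mu_2(f_x)\le-\min\{c(\kappa-1),b/c\}<0$, It\^o's formula gives $\E|Z^e(0)-x(e)|^2\le C\|\Sigma\|^2$. For small~$\|\Sigma\|$, the continuous function $\Phi(\bar e)-e$ therefore has at least three zeros.
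\end{IEEEproof}

For $g=0$, condition~\eqref{eq:fhncond} reads $\kappa>2$ and $b>c^2$. Since $\kappa$ is the algebraic connectivity of the coupling graph, these two inequalities are among those required in~\cite{OBM} for the noiseless network. For example, they hold for the values $a=0$, $b=32$, $c=5$ and $\kappa=4$ used there. For these values the infinite population converges at every noise level, and it is multistationary when the noise is weak.

\section{Conclusion}\label{sec:conc}

A certificate of 2-contraction that is uniform in the network size, in the sense of Definition~\ref{def:unif}, also governs the noisy mean-field limit. It forces every bounded solution to converge, for any additive noise with continuous paths and stationary increments. This turns matrix tests such as those of~\cite{OBM} into global convergence criteria for multistationary McKean--Vlasov equations.

Several questions remain open. Theorem~\ref{thm:main} does not cover state-dependent noise or infinite-dimensional mean fields, and Theorem~\ref{thm:finite} gives no rate in~$N$. Also, although $\sqrt2$ is optimal in Theorem~\ref{thm:root}, we do not know the optimal constant under the stronger hypothesis~\eqref{eq:iss}. By Corollary~\ref{cor:metric} and Example~\ref{ex:two}, it lies between $\sqrt2$ and~$2$.

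\end{document}
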